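\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumitem,booktabs,tabularx}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\opt}{\mathit{OPT}}
\newcommand{\pmax}{p_{\max}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prob}{\mathrm{P}|\mathit{res}1{\cdot}{\cdot}|C_{\max}}

\title{Log-linear $2$- and $(3/2+\eps)$-approximation algorithms for parallel machine scheduling with a single orthogonal resource}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Log-linear $2$- and $(3/2+\eps)$-approximation algorithms}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Jobs in a computing cluster compete for processors and also for shared renewable resources, such as burst buffers or power. We study makespan minimization for $n$ independent, non-preemptive, sequential jobs on identical machines with one such resource. The best ratio known for log-linear algorithms is $2\frac56$. The ratio $\frac32+\eps$ is known with a running time whose degree in the number of machines depends on $\eps$. We give two deterministic algorithms. The first is a simple variant of First Fit that takes $O(n\log n)$ arithmetic operations and has ratio $2$. The second takes $O(n\log n)$ operations for every fixed $\eps>0$ and returns a schedule of length at most $(1+\eps)\opt+\min\{\pmax,\opt/2\}$, where $\pmax$ is the largest processing time. Its hidden constant is doubly exponential in a power of $1/\eps$. Its ratio of $\frac32+\eps$ is optimal up to $\eps$, unless $\mathcal P=\mathcal{NP}$.
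\end{abstract}

\section{Introduction}

An idle processor is often not enough to start a job. The job may also need a part of a burst buffer, of a power budget or of the network bandwidth, which it holds while it runs and releases afterwards. A resource of this kind is called orthogonal, because all the machines draw it from one pool. The scheduler must then limit both the number of running jobs and their total requirement. Queues are long and schedules are recomputed often, so the speed of the scheduler matters as much as its guarantee.

So far, one had to choose between the two. Naruszko, Przybylski and Rz\k{a}dca~\cite{NPR} gave a log-linear $2\frac56$-approximation algorithm for the makespan. Jansen and Rau~\cite{JR21} reached the ratio $\frac32+\eps$, which is essentially the best possible. However, their running time contains the number of machines raised to a power that depends on $\eps$.

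The main contribution of this paper is a $(\frac32+\eps)$-approximation algorithm that runs in log-linear time for every fixed $\eps>0$, whatever the number of machines and the amount of the resource. It has the asymptotic running time of~\cite{NPR} and the guarantee of~\cite{JR21}. Its dependence on $\eps$ rules out practical use, so we also give a log-linear $2$-approximation algorithm with small constants. This algorithm computes a lower bound and then makes one pass over the sorted jobs.

Sec.~\ref{sec:pd} states the problem and discusses earlier results. Sec.~\ref{sec:two} presents the $2$-approximation algorithm, which Sec.~\ref{sec:main} uses as a subroutine of the $(\frac32+\eps)$-approximation algorithm. Sec.~\ref{sec:ext} contains extensions, and Sec.~\ref{sec:co} concludes.

\section{Problem definition and related work}
\label{sec:pd}

An instance consists of $m$ identical machines, a resource of capacity $R$, and jobs $1,\dots,n$. Job $j$ has a processing time $p_j>0$ and requires a fraction $r_j\in[0,1]$ of the resource. A schedule gives each job a start time $S_j\ge0$, and the job runs in $[S_j,C_j)$, where $C_j=S_j+p_j$. The schedule is \emph{feasible} if at every moment at most $m$ jobs run and their requirements sum to at most $1$. One sweep over the start times then assigns the jobs to machines in $O(n\log n)$ time. We minimize the length $C_{\max}=\max_jC_j$ and denote its optimal value by $\opt$. In the notation of~\cite{BLR}, this is the problem $\prob$.

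We may assume that $m\le n$ in the input. Running times count comparisons and arithmetic operations.

With unit processing times and $m=n$, deciding whether $\opt\le2$ contains the \textsc{Partition} problem. Hence no polynomial-time algorithm has a ratio below $\frac32$, unless $\mathcal P=\mathcal{NP}$. List scheduling has ratio $3-\frac3m$~\cite{GG}, and the log-linear algorithm of~\cite{NPR} has ratio $2\frac56-\frac1{3m}$. Better guarantees have come from linear programming and enumeration. They include a $(2+\eps)$-approximation algorithm~\cite{NW} and an asymptotic FPTAS~\cite{JMR}. The work closest to our main result is that of Jansen and Rau~\cite{JR21}. They obtain the ratio $\frac32+\eps$ in time
\[
O(n\log(1/\eps))+O(n)\cdot(m\log(R)/\eps)^{O_\eps(1)},
\]
where the exponent depends on $\eps$. They also obtain the bound $(1+\eps)\opt+\pmax$ in a similar time. Theorem~\ref{thm:main} gives both guarantees in log-linear time.

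Faster algorithms are known for parallel task scheduling, the special case in which the number of machines imposes no restriction. There, the ratio $\frac32+\eps$~\cite{J12} and the bound $(1+\eps)\opt+\pmax$~\cite{JR19} can be reached in $O(n\log n)$ time for fixed $\eps$. A recent practical algorithm guarantees $\frac43\opt+\pmax$~\cite{EJOP}. These results do not cover a limit on the number of running jobs.

We use several known ideas. Our first algorithm keeps the jobs with $r_j>\frac12$ sorted on one machine, as in~\cite{NPR}. First Fit on sorted items~\cite{CGJT} and the reversal of one level~\cite{Sch} come from strip packing. Our second algorithm follows the outline of~\cite{J12,JR21}: remove jobs of intermediate length, round the long ones, place all but a few of them by a linear program, and make room for the rest by delaying the second half of a schedule. It also uses linear grouping~\cite{FL}, and a sliding-window argument similar to those in~\cite{GS,KMRS}.

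We differ from~\cite{JR21} in two ways. Our linear program has a constant number of variables, so the machine and resource profiles need not be guessed. Moreover, we insert the remaining jobs into a schedule that is already computed, even if they are longer than $\opt/2$. Thus only a constant number of known jobs have their start times enumerated.

\section{A $2$-approximation algorithm}
\label{sec:two}

We call a job \emph{wider} than another if its requirement is larger. The \emph{area} of job $j$ is $r_jp_j$. Job $j$ is \emph{heavy} if $r_j>\frac12$, so no two heavy jobs can run together. In this section the jobs are numbered so that $r_1\ge\dots\ge r_n$. Further symbols are defined in Tab.~\ref{tab:not}.

\begin{table}
\caption{Notation}
\label{tab:not}
\begin{tabularx}{\textwidth}{l@{\quad}X}
\toprule
Symbol & Meaning\\
\midrule
$P_i$ & The sum $p_1+\dots+p_i$, with $P_0=0$\\
$A$ & The total area of the jobs\\
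$h$ & The total processing time of the heavy jobs\\
$V(\theta)$ & The total processing time of the jobs with $r_j>\theta$\\
$R(J)$ & The sum of $r_j$ over a set of jobs $J$\\
$R(t)$ & The sum of $r_j$ over the jobs running at moment $t$\\
\bottomrule
\end{tabularx}
\end{table}

We will often use the identity $R(J)=\int_0^1|\{j\in J: r_j>\theta\}|\,d\theta$. Let
\[
B(x)=\int_0^1\max\{V(\theta)-x,0\}\,d\theta .
\]
If jobs $1,\dots,n$ run one after another, then $B(x)$ is the area processed after moment $x$. So $B$ is continuous, non-increasing and linear between consecutive values $P_j$, and $B(P_n)=0$. For each heavy job $i$, let
\[
x_i=\min\{x\ge P_i: B(x)\le(1-r_i)P_i\}.
\]
Our lower bound is
\begin{equation}
\label{eq:L}
L=\max\Big\{\pmax,\ A,\ \frac{P_n}m,\ \max_{i\text{ heavy}}\Big(P_i+\frac{x_i-P_i}m\Big)\Big\},
\end{equation}
where the last term is omitted if there are no heavy jobs.

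\begin{lemma}
\label{lem:L}
We have $h\le L\le\opt$ and $L\le\max\{\pmax,\,2A+P_n/m\}$.
\end{lemma}

\begin{proof}
The first three terms of~\eqref{eq:L} are clearly at most $\opt$. Fix an optimal schedule and a heavy job $i$. Let $Z$ be the set of moments at which one of the jobs $1,\dots,i$ runs. It has measure $P_i$. Put $x=P_i+m(\opt-P_i)$.

At most $m(\opt-P_i)$ units of processing take place outside $Z$. So, for each $\theta$, the jobs $j>i$ with $r_j>\theta$ receive at least $\max\{V(\theta)-x,0\}$ units inside $Z$. Integrating over $\theta$, the jobs $j>i$ have area at least $B(x)$ inside $Z$. At any moment of $Z$ they use at most $1-r_i$ of the resource, so $B(x)\le(1-r_i)P_i$. Thus $x_i\le x$, which proves $L\le\opt$.

The other two bounds follow from $P_i\le x_i\le P_n$ and $h\le2A$. \qed
\end{proof}

\subsection{The idea}

We build a schedule in $[0,2L)$. Machines $2,\dots,m$ start with their widest jobs, so their consumption falls over time. Machine $1$ is filled backwards from moment $2L$, so its consumption grows. Let $D=2L-h$.

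\begin{enumerate}[label={\textbf{Step \arabic*.}},leftmargin=1.6cm]
\item Fill $[D,2L)$ on machine $1$ with the heavy jobs, the widest one last.
\item Take the other jobs in order. Put each on the first machine on which it fits within $[0,D)$. If there is none, call it an \emph{overflow job} and append it to the least loaded of machines $2,\dots,m$.
\end{enumerate}

The details are in Alg.~\ref{alg:two}, where $\ell_v$ is the total length of the non-heavy jobs on machine $v$. The placement rule never tests the resource constraint. We show that the choice of $L$ enforces it.

\begin{algorithm}[t]
\caption{The $2$-approximation algorithm}
\label{alg:two}
\begin{algorithmic}
\State Sort the jobs so that $r_1\ge\dots\ge r_n$ and compute $L$ from~\eqref{eq:L}
\State $D\gets2L-h$; \ $\ell_1,\dots,\ell_m\gets0$
\For{$j=1,\dots,n$}
  \If{$j$ is heavy}
    \State Start $j$ on machine $1$ at moment $2L-P_j$
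  \Else
    \State $v\gets$ the smallest index with $\ell_v+p_j\le D$
    \If{there is no such index}
      \State $v\gets$ an index in $\{2,\dots,m\}$ that minimizes $\ell_v$
    \EndIf
    \State Start $j$ on machine $v$, at $D-\ell_1-p_j$ if $v=1$ and at $\ell_v$ otherwise
    \State $\ell_v\gets\ell_v+p_j$
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The analysis of the algorithm}

By Lem.~\ref{lem:L}, $D\ge L\ge\pmax$, so every non-heavy job fits on a machine with $\ell_v=0$. The non-heavy jobs have total area at most $A-h/2\le D/2$. Let $R'(t)$ be the consumption of machines $2,\dots,m$ at moment $t$. This function is non-increasing.

\begin{proposition}
\label{prop:len}
Whenever an overflow job is placed, $h+\ell_1>L$ and $m\ge2$. All the jobs run within $[0,2L)$.
\end{proposition}

\begin{proof}
An overflow job $j$ does not fit on machine $1$, so $h+\ell_1>h+D-p_j\ge L$. Since $P_n\le mL$, there is another machine with load below $L$. Hence $S_j<L$ and $C_j<2L$. The other jobs lie in $[0,2L)$ by construction. \qed
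\end{proof}

\begin{proposition}
\label{prop:feas}
We have $R(t)\le1$ in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $0\le t<D/2$;
\item $D/2\le t<D$;
\item $D\le t<2L$.
\end{enumerate}
\end{proposition}

\begin{proof}[a]
Fix $\theta$, and let $u(\theta)$ be the number of jobs with $r_j>\theta$ that run at $t$. None of them is heavy. Consider the loads just after all the jobs with $r_j>\theta$ have been placed. We claim that they sum to at least $u(\theta)D/2$. This is trivial if $u(\theta)=0$, so let $u(\theta)\ge1$.

At least $u(\theta)$ loads are positive. Any two positive loads sum to more than $D$, because the first job of the later machine did not fit on the earlier one. So if at least two loads are positive, their average exceeds $D/2$ and the claim holds. Otherwise only $\ell_1$ is positive and $u(\theta)=1$. Then $t\ge D-\ell_1$, so $\ell_1>D/2$ and the claim holds again.

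Integrating over $\theta$ shows that the non-heavy jobs have area at least $R(t)D/2$. Hence $R(t)\le1$. \qed
\end{proof}

\begin{proof}[b]
Let $r\le\frac12$ be the consumption of machine $1$ at $t$. This machine uses at least $r$ throughout $[t,D)$, and the others use at least $R'(t)$ throughout $[0,t)$. If $R'(t)>1-r$, then the area of the non-heavy jobs exceeds
\[
r(D-t)+(1-r)t=\frac D2+(1-2r)\Big(t-\frac D2\Big)\ge\frac D2,
\]
a contradiction. \qed
\end{proof}

\begin{proof}[c]
Machine $1$ runs a heavy job $i$ at $t$. As $R'$ is non-increasing, we may assume that $t=S_i=2L-P_i$. Now let $u(\theta)$ count the jobs with $r_j>\theta$ that run at $t$ on machines $2,\dots,m$.

Suppose that $u(\theta)\ge1$, and let $j$ be one of these jobs. It ends after $D$, so it is an overflow job, and $S_j>t-\pmax\ge L-P_i$. When $j$ was placed, each of machines $2,\dots,m$ had load at least $S_j$. By Prop.~\ref{prop:len}, machine $1$ held jobs of total length more than $L$. All these jobs have requirements above $\theta$. Moreover, $u(\theta)$ of machines $2,\dots,m$ run jobs with requirements above $\theta$ throughout $[0,t)$, and $t=(L-P_i)+L$. Therefore
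\[
V(\theta)\ge L+(m-1)(L-P_i)+u(\theta)L=P_i+m(L-P_i)+u(\theta)L .
\]
By~\eqref{eq:L}, the right-hand side is at least $x_i+u(\theta)L$. So $u(\theta)L\le\max\{V(\theta)-x_i,0\}$ for every $\theta$. Integration gives
\[
R'(t)L\le B(x_i)\le(1-r_i)P_i\le(1-r_i)L,
\]
and thus $R(t)=r_i+R'(t)\le1$. \qed
\end{proof}

\begin{theorem}
\label{thm:two}
Algorithm~\ref{alg:two} runs in $O(n\log n)$ time and returns a feasible schedule for $\prob$ of length at most $2L\le2\opt$.
\end{theorem}

\begin{proof}
The guarantee follows from Lem.~\ref{lem:L} and Prop.~\ref{prop:len}--\ref{prop:feas}. The values $B(P_j)$ are suffix sums of the areas, so each $x_i$ is found by a binary search and one interpolation. A binary tree over the machines, storing the minimum load of each subtree, finds $v$ and updates $\ell_v$ in logarithmic time. \qed
\end{proof}

\section{A $(3/2+\eps)$-approximation algorithm}
\label{sec:main}

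Let $\eps=1/\kappa$ for an integer $\kappa\ge4$. We scale time so that $L=1$. By Theorem~\ref{thm:two}, we then have $1\le\opt\le2$. We need two lemmas, the first of which is known.

\begin{lemma}[Chazelle and Matou\v{s}ek~\cite{CM}]
\label{lem:lp}
A linear program with $v$ variables and $u$ constraints can be solved deterministically with $v^{O(v)}u$ arithmetic operations.
\end{lemma}

For a vector $y$ and a set $E$ of indices, we write $y(E)=\sum_{s\in E}y_s$.

\begin{lemma}
\label{lem:win}
Let $u$ be a positive integer, and let $\varphi\ge0$ be a non-decreasing function on $[0,u)$ that is constant on each interval $[i-1,i)$. Let $y,z\in\mathbb R_{\ge0}^e$ satisfy $\sum_sy_s=u$ and
\[
\int_0^{y(E)}\varphi\le z(E)\qquad\text{for all }E\subseteq\{1,\dots,e\}.
\]
In $O(e(u+e))$ time one can cut $[0,u)$ at no more than $2e$ points and distribute the pieces among sets $W_1,\dots,W_e$, so that $W_s$ has measure $y_s$ and $\int_{W_s}\varphi\le z_s$.
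\end{lemma}

\begin{proof}
Call $\int_W\varphi$ the \emph{weight} of $W$. We construct the sets one by one. Let $G$ be the part of $[0,u)$ that is still unused. We maintain the following invariant: for every set $E$ of unprocessed indices, the initial part of $G$ of measure $y(E)$ has weight at most $z(E)$.

For the current index $s$, a \emph{window} is an intersection of $G$ with an interval that has measure $y_s$. The weight of a window changes continuously as it slides to the right. By the invariant, the leftmost window has weight at most $z_s$. If the rightmost one does too, we take it as $W_s$. Otherwise we take a window of weight exactly $z_s$. This needs one scan and adds at most two cuts.

To check the invariant, let $E$ be a set of remaining indices, and let $G'$ be the initial part of $G\setminus W_s$ of measure $y(E)$. If $G'$ lies to the left of $W_s$, then it is an initial part of $G$ and there is nothing to prove. Otherwise $W_s$ is not the rightmost window, so its weight is $z_s$. Also, $G'\cup W_s$ is an initial part of $G$, so its weight is at most $z(E)+z_s$. Hence $G'$ has weight at most $z(E)$. \qed
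\end{proof}

\subsection{The idea}

\begin{enumerate}[label={\textbf{Step \arabic*.}},leftmargin=1.6cm]
\item Remove the jobs from one range of processing times, and schedule them separately by Alg.~\ref{alg:two}. This separates the other jobs into long and short ones.
\item Round the long jobs and merge the short ones. In the resulting \emph{rounded instance}, job $j$ takes an integer number $q_j$ of time slots, and the number of slots needed is bounded in terms of $\eps$.
\item Schedule all but a constant number of the rounded jobs in a nearly optimal number $N$ of slots.
\item Insert the missing jobs, using $N/2$ new slots in the middle of the schedule.
\end{enumerate}

Step~(4) is possible because each missing job has many scheduled counterparts that are at least as wide. The following definition states what Step~(3) provides. Schedules of the rounded instance always have integer start times, and slot $t$ is the interval $[t,t+1)$.

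\begin{definition}
Let $N=2M$ be an even integer with $N\ge q_j$ for all rounded jobs $j$. Put $k=2N^2$ and $K=5kN$. A \emph{draft} of length $N$ consists of a set $F$ of at most $k$ rounded jobs and a schedule of the other rounded jobs in $[0,N)$, such that:
\begin{enumerate}[label=\upshape(D\arabic*),leftmargin=1.1cm]
\item for each $f\in F$, at least $K$ jobs outside $F$ have length $q_f$ and requirement at least $r_f$;
\item the schedule is feasible even if, in addition, all the jobs $f\in F$ with $q_f>M$ run in their \emph{cores} $[N-q_f,q_f)$.
\end{enumerate}
\end{definition}

The core of a job, also known as its compulsory part, is the interval that it covers wherever it is placed in $[0,N)$.

\subsection{The analysis of the algorithm}

We begin with Step~(1). Put $\Lambda=(4\kappa^2+1)^\kappa$ and $\lambda=\eps^3/\Lambda$. The $\kappa$ intervals $(\lambda\delta,\delta]$ with $\delta\in\{\eps,\eps\lambda,\dots,\eps\lambda^{\kappa-1}\}$ are disjoint, and $\sum_j(2r_j+1/m)p_j\le3L=3$. So we can choose $\delta$ such that the jobs with $p_j\in(\lambda\delta,\delta]$ contribute at most $3\eps$ to this sum. By Lem.~\ref{lem:L} and Theorem~\ref{thm:two}, Alg.~\ref{alg:two} schedules these jobs in an interval of length at most $6\eps$. We will append this interval to the final schedule. A remaining job is \emph{long} if $p_j>\delta$ and \emph{short} if $p_j\le\lambda\delta$.

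In Step~(2) we use the parameters
\[
g=\eps\delta,\qquad \sigma=\frac g{\kappa\Lambda},\qquad \tau=(1+\eps)\sigma,\qquad w=(\kappa+2)\Lambda,\qquad d=\frac\eps\sigma .
\]
Here $w$ and $d$ are integers, $\lambda\delta=\eps\sigma$, $\tau\le\eps$ and $w\tau=(1+\eps)(1+2\eps)g$. One slot stands for $\tau$ units of time.

A long job keeps its requirement and gets the length $q_j=w\lceil p_j/g\rceil$. We sort the short jobs from the widest one and split the list into consecutive \emph{chunks}. A chunk is closed as soon as its total processing time reaches $\sigma$. So every chunk takes at most $\tau$, and every chunk except the last takes at least $\sigma$. Each chunk becomes one rounded job of length $1$, with the requirement of its widest member. A feasible schedule of the rounded instance in $N$ slots therefore gives a feasible schedule of the long and short jobs of length at most $N\tau$.

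\begin{proposition}
\label{prop:round}
The rounded instance has a feasible schedule in $N^*$ slots, for a positive integer $N^*$ with $N^*\tau\le(1+9\eps)\opt$.
\end{proposition}

\begin{proof}
Divide time into \emph{layers} of length $g$. Take an optimal schedule and give job $j$ the interval $[(1+2\eps)S_j,(1+2\eps)C_j)$. For a long job, this interval has length at least $p_j+2g$, so it contains $\lceil p_j/g\rceil$ consecutive layers. Let the job occupy exactly these layers. Run each short job at the beginning of its interval. This schedule is feasible. It lies in $[0,H)$, where $H$ is a multiple of $g$ and
\[
H\le(1+2\eps)\opt+g\le(1+\eps)^2\opt .
\]
In particular, $(1+\eps)H\le2(5/4)^3<4$. We replace each layer by $w$ slots, which fixes the positions of the long jobs. It remains to place the chunks.

Let the chunks have requirements $\rho_1\ge\dots\ge\rho_c$, and put $\rho_{c+1}=0$. For $0\le i<c$, let $u_i(t)$ be the number of jobs from chunks $1,\dots,i$ that run at moment $t$. Then $\int_0^Hu_i(t)\,dt\ge i\sigma$. Let
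\[
I=\{d,2d,\dots,4\kappa^2d\}\cap[1,c).
\]
The \emph{signature} of $t$ is the sequence $(\min\{u_i(t),\kappa\})_{i\in I}$. It is non-decreasing, so it is determined by the numbers of its entries that are at least $1,\dots,\kappa$. Hence there are at most $\Lambda$ signatures. A \emph{cell} is a non-empty set consisting of all the moments of one layer with a given signature. Let $\bar u_i(Z)$ be the average of $u_i$ over a cell $Z$, and let $|Z|$ be the measure of $Z$.

Give each cell $Z$ its own $\lceil(1+\eps)|Z|/\sigma\rceil$ slots from its layer. This takes at most $(1+\eps)g/\sigma+\Lambda=w$ slots per layer. In each slot of $Z$ we create \emph{places} of types $1,\dots,c-1$, so that exactly $\lfloor\bar u_i(Z)\rfloor$ of them have type at most $i$. A place of type $i$ takes one machine and $\rho_{i+1}$ of the resource.

These places fit next to the long jobs, which do not change within a layer. Indeed, the number of places is at most the average number of short jobs running in $Z$. Their total requirement is
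\[
\sum_{i=1}^{c-1}\lfloor\bar u_i(Z)\rfloor(\rho_{i+1}-\rho_{i+2})\le\sum_{i=1}^{c-1}\bar u_i(Z)(\rho_{i+1}-\rho_{i+2}).
\]
The right-hand side charges $\rho_{i+1}$ for a running job of chunk $i$, which is at most the requirement of that job. So it is at most the average consumption of the short jobs in $Z$.

Let $U_i$ be the number of places of type at most $i$ in all the slots. Then
\[
U_i\ge\frac{1+\eps}\sigma\sum_Z|Z|\,\lfloor\bar u_i(Z)\rfloor
\qquad\text{and}\qquad
\sum_Z|Z|\,\bar u_i(Z)\ge i\sigma .
\]
If $i\in I$, then on each cell $u_i$ is either constant or always at least $\kappa$. In both cases $(1+\eps)\lfloor\bar u_i(Z)\rfloor\ge\bar u_i(Z)$, so $U_i\ge i$. If $4\kappa^2d\le i<c$, then $\eps i\sigma\ge4>(1+\eps)H$, so $U_i\ge(1+\eps)(i\sigma-H)/\sigma\ge i$. As $U_i$ is non-decreasing, we get $U_i\ge i-d+1$ for all $i<c$.

Sort all the places by type. For $i>d$, put chunk $i$ in place number $i-d$. Since $U_{i-1}\ge i-d$, this place exists and has type at most $i-1$, so it provides at least $\rho_i$ of the resource. Run the remaining chunks one by one in $d$ extra slots. We have used $N^*=wH/g+d$ slots, and
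\[
N^*\tau\le\big((1+\eps)^3(1+2\eps)+\eps(1+\eps)\big)\opt\le(1+9\eps)\opt .
\]
The last inequality holds for $\eps=0$ and $\eps=\frac14$, and by convexity in between. \qed
\end{proof}

In Step~(3) we apply the next proposition for $N=2,4,6,\dots$ until it returns a draft. By Prop.~\ref{prop:round}, the final $N$ is at most $N^*+1$. Hence
\begin{equation}
\label{eq:N}
N\tau\le(1+10\eps)\opt\le7 .
\end{equation}

\begin{proposition}
\label{prop:draft}
Let $N$ be even, and let the rounded jobs be sorted by requirement. In $2^{O(N^4\log N)}n$ time one can find a draft of length $N$, or correctly report that the rounded instance has no feasible schedule in $N$ slots.
\end{proposition}

\begin{proof}
If some $q_j$ exceeds $N$, there is no such schedule. Otherwise, for each length $q$, call the $K$ widest jobs of this length \emph{fixed}, or all of them if there are fewer. The other jobs are \emph{free}. We try all choices of start times for the fixed jobs, of which there are at most $N^{KN}$. For a given choice, let $m_t$ and $c_t$ be the number of machines and the amount of the resource that remain in slot $t$.

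Consider each length $q$ that has $n_q\ge1$ free jobs. Represent these jobs by the consecutive unit intervals of $[0,n_q)$, from the narrowest to the widest. Let $\varphi_q$ equal $r_j$ on the interval of job $j$, and let $\Phi_q(x)=\int_0^x\varphi_q$. For each start time $s\in\{0,\dots,N-q\}$ we introduce real variables $y_{q,s},z_{q,s}\ge0$. They stand for the number and the total requirement of the free jobs of length $q$ that start at $s$. The constraints are
\begin{align*}
&\sum_sy_{q,s}=n_q&&\text{for all }q,\\
&\Phi_q\Big(\sum_{s\in E}y_{q,s}\Big)\le\sum_{s\in E}z_{q,s}&&\text{for all $q$ and }E\subseteq\{0,\dots,N-q\},\\
&\sum_{(q,s):\,s\le t<s+q}y_{q,s}\le m_t&&\text{for all slots }t,\\
&\sum_{(q,s):\,s\le t<s+q}z_{q,s}\le c_t&&\text{for all slots }t.
\end{align*}
For an integer $x$, the value $\Phi_q(x)$ is the total requirement of the $x$ narrowest free jobs of length $q$. So every feasible schedule in $N$ slots that agrees with our choice gives a solution. If no choice has a solution, we report that there is no schedule.

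The function $\Phi_q$ is convex, so on $[0,n_q]$ it is the maximum of its $n_q$ linear pieces. The system is therefore a linear program with at most $2N^2$ variables and $O(2^Nn)$ constraints. Lem.~\ref{lem:lp} solves all these programs within the stated time.

Given a solution, apply Lem.~\ref{lem:win} for each $q$ to obtain sets $W_{q,s}$. Let $F$ consist of the free jobs whose unit intervals have a cut in the interior. There are at most $N^2$ pairs $(q,s)$, so $|F|\le2N^2=k$. The interval of any other free job lies in one set $W_{q,s}$, and we start this job at $s$. The fixed jobs guarantee (D1).

For (D2), fix a slot $t$. The sets $W_{q,s}$ with $s\le t<s+q$ have total measure at most $m_t$ and total weight at most $c_t$. They cover the unit interval of each free job that runs in slot $t$. If slot $t$ lies in the core of $f\in F$, then they include $W_{q_f,s}$ for every $s$, so they also cover the interval of $f$. Hence all these jobs fit in slot $t$ together. \qed
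\end{proof}

We turn to Step~(4). The difficulty is that a missing job needs a machine and a share of the resource during the same interval, although different jobs may release them.

\begin{proposition}
\label{prop:insert}
For every draft of length $N=2M$, the following statements hold:
\begin{enumerate}[label=(\alph*)]
\item All the jobs of $F$ can run at the same time.
\item A feasible schedule of all the rounded jobs in $3M$ slots can be found in $O(n\log n+kn)$ time.
\end{enumerate}
\end{proposition}

\begin{proof}[a]
Let $f$ be the widest job of $F$. There are at most $N$ start times, so at least $k$ of the $K$ jobs given by (D1) start together. Hence $|F|\le k\le m$ and $R(F)\le kr_f\le1$. \qed
\end{proof}

\begin{proof}[b]
Let $S_j$ and $C_j$ refer to the draft. A job $j\notin F$ is a \emph{left} job if $C_j\le M$ and a \emph{right} job if $S_j\ge M$. The other jobs outside $F$ form the set $X$. Split $F$ into three parts:
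\begin{itemize}
\item $F_1$ contains the jobs with $q_f>M$;
\item $F_2$ contains the other jobs $f$ for which at least $k$ jobs of $X$ have requirement at least $r_f$;
\item $F_3$ contains the rest.
\end{itemize}

\smallskip\noindent\emph{Placing $F_1$ and $F_2$.}
Keep the left jobs in place and delay the right jobs by $M$. For each $j\in X$, reserve a machine and $r_j$ of the resource in $[S_j,C_j+M)$. For each $f\in F_1$, reserve a machine and $r_f$ of the resource in $[2M-q_f,q_f+M)$. Before moment $M$, this arrangement agrees with the draft with its cores. Throughout $[M,2M)$ it repeats slot $M$ of that draft without the right jobs. From moment $2M$ on, it is that draft delayed by $M$. So it is feasible by (D2), and it ends by moment $3M$.

Run each $f\in F_1$ in $[2M-q_f,2M)$, which lies within its reservation. Each $j\in X$ will be either \emph{early}, starting at $S_j$, or \emph{late}, starting at $S_j+M$. Either way, an interval of length $M$ of its reservation remains unused. Match the jobs of $F_2$ to distinct jobs among the $k$ widest in $X$, and run them in these unused intervals. The result is feasible for any choice of early and late jobs. If $F_3=\emptyset$, we are done.

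\smallskip\noindent\emph{Finding room for $F_3$.}
Let $\rho$ be the smallest requirement in $F_3$. Fewer than $k$ jobs of $X$ have requirement at least $\rho$. It follows that
\begin{equation}
\label{eq:thin}
r_f<\rho\qquad\text{for all }f\in F_1\cup F_2 .
\end{equation}
For $F_2$ this is immediate. For $f\in F_1$ it holds because the $K$ jobs given by (D1) are longer than $M$, and so belong to $X$.

For $j\in X$, put $a_j=S_j$ and $b_j=2M-C_j$. Both numbers are below $M$. Extend $X$ to exactly $m$ members by adding dummies, which never run and have $r_j=0$ and $a_j=b_j=M$. Dummies will also be labelled early or late. A late member does not run in $[M,M+a_j)$, and an early member does not run in $[2M-b_j,2M)$. Put $\omega=1-R(X)\ge0$.

Let $f\in F_3$. Fewer than $k$ of the $K=5kN$ jobs given by (D1) are in $X$. So some $4k$ of the others have a common start time, and these are all left jobs or all right jobs.

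If they are left jobs, say that $f$ has \emph{type $a$}, and put $Y_f=\{j\in X:a_j\ge q_f\}$. The $4k$ jobs end at a moment between $q_f$ and $M$. Every member of $X\setminus Y_f$ is a real job that starts by moment $q_f-1$ and ends after $M$ in the draft. So it runs in the last slot of the $4k$ jobs. Hence $|X\setminus Y_f|\le m-4k$ and $R(X\setminus Y_f)\le1-4kr_f$, that is,
\begin{equation}
\label{eq:Y}
|Y_f|\ge4k\qquad\text{and}\qquad\omega+R(Y_f)\ge4kr_f .
\end{equation}
If they are right jobs, say that $f$ has \emph{type $b$}, and put $Y_f=\{j\in X:b_j\ge q_f\}$. Their first slot gives~\eqref{eq:Y} in the same way.

\smallskip\noindent\emph{Choosing the early and late members.}
By~\eqref{eq:Y}, $m\ge4k$. Let $a^*$ be the $4k$-th largest of the numbers $a_j$, and $b^*$ the $4k$-th largest of the numbers $b_j$. Then $q_f\le a^*$ for each job of type $a$, and $q_f\le b^*$ for each job of type $b$. Fewer than $k$ members have requirement above $\rho$. So we can choose disjoint sets
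\[
X_a\subseteq\{j\in X:a_j\ge a^*,\ r_j\le\rho\},\qquad X_b\subseteq\{j\in X:b_j\ge b^*,\ r_j\le\rho\}
\]
with $k$ members each. Make $X_a$ late and $X_b$ early. Then at most $m-k$ members of $X$ run at any moment of
\begin{equation}
\label{eq:free}
[M,M+a^*)\cup[2M-b^*,2M).
\end{equation}
Make any other member $j$ late if $\min\{a_j,a^*\}\ge\min\{b_j,b^*\}$, and early otherwise.

\smallskip\noindent\emph{Placing $F_3$.}
For $f\in F_3$, consider the intervals $I_a=[M,M+q_f)$ and $I_b=[2M-q_f,2M)$. We claim that, throughout one of them, the members of $X$ use at most $m-k$ machines and at most $1-kr_f$ of the resource.

Assume that $f$ has type $a$; the other case is symmetric. Split $Y_f\setminus(X_a\cup X_b)$ into its late part $Y'$ and its early part $Y''$. By~\eqref{eq:Y},
\[
\omega+R(Y')+R(Y'')\ge4kr_f-2k\rho\ge2kr_f .
\]
No member of $Y'$ runs in $I_a$, and $I_a$ lies in the set~\eqref{eq:free}. So if $\omega+R(Y')\ge kr_f$, the claim holds for $I_a$. Otherwise $R(Y'')>kr_f$, and in particular $Y''\neq\emptyset$. Each $j\in Y''$ satisfies
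\[
\min\{b_j,b^*\}\ge\min\{a_j,a^*\}\ge q_f .
\]
So no member of $Y''$ runs in $I_b$, and $I_b$ lies in the set~\eqref{eq:free}. The claim then holds for $I_b$.

Run each $f\in F_3$ in the interval given by the claim. We only need to check the moments $t$ at which some job of $F_3$ runs. Let $f$ be the widest such job at $t$. Since $t\in[M,2M)$, only jobs of $X$ and $F$ run at $t$. At most $k$ of them are in $F$. By~\eqref{eq:thin} and the choice of $f$, each of these has requirement at most $r_f$. By the claim, both constraints hold at $t$.

The construction needs a constant number of sorts, and $O(n)$ further time for each job of $F$. \qed
\end{proof}

\begin{theorem}
\label{thm:main}
For every $\eps\in(0,\frac12]$, there is a deterministic algorithm for $\prob$ that returns a feasible schedule of length at most
\[
(1+\eps)\opt+\min\{\pmax,\opt/2\}\le\big(\tfrac32+\eps\big)\opt .
\]
It runs in $O(n\log n)+\Gamma(\eps)\,n$ time, where $\Gamma(\eps)=2^{2^{O(\eps^{-2}\log(1/\eps))}}$.
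\end{theorem}

\begin{proof}
First let $\eps=1/\kappa$, as above. Complete the draft by Prop.~\ref{prop:insert}(b), return to the original jobs, and append the jobs removed in Step~(1). By~\eqref{eq:N} and $\opt\ge1$, the length is at most
\[
\tfrac32N\tau+6\eps\le\big(\tfrac32+21\eps\big)\opt .
\]
Alternatively, by Prop.~\ref{prop:insert}(a), start all of $F$ at the end of the draft. With the original processing times, a long job of $F$ takes at most $\pmax$ and a chunk takes at most $\tau\le\eps$. This gives length at most
\[
N\tau+\pmax+7\eps\le(1+17\eps)\opt+\pmax .
\]
We return the shorter of the two schedules. Its length is at most $(1+21\eps)\opt+\min\{\pmax,\opt/2\}$.

Steps~(1) and~(2) take $O(n\log n+n/\tau)$ time. We have $1/\tau\le\lambda^{-\kappa}=2^{O(\kappa^2\log\kappa)}$, and $N\le7/\tau$ by~\eqref{eq:N}. So by Prop.~\ref{prop:draft}--\ref{prop:insert}, the total time is $O(n\log n)+2^{2^{O(\kappa^2\log\kappa)}}n$. For the accuracy $\eps$ in the statement, run the algorithm with $\kappa=\lceil21/\eps\rceil$. \qed
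\end{proof}

\section{Extensions}
\label{sec:ext}

The factor $\Gamma(\eps)$ multiplies only the linear term of the running time. We can therefore let the accuracy improve with $n$.

\begin{corollary}
There is an $O(n\log n)$-time algorithm for $\prob$ whose approximation ratio is $\frac32+o(1)$ as $n\to\infty$.
\end{corollary}

\begin{proof}
For large $n$, apply Theorem~\ref{thm:main} with $1/\eps=\lfloor(\log\log\log n)^{1/3}\rfloor$. Then $\Gamma(\eps)=O(\log n)$. For the remaining values of $n$, use Alg.~\ref{alg:two}. \qed
\end{proof}

The bound $L$ can also be used on its own to evaluate heuristics, since $L\le\opt\le2L$. The factor $2$ is tight: for $m+1$ unit jobs that need no resource, $L=1+\frac1m$ and $\opt=2$. The last term of~\eqref{eq:L} cannot be dropped. To see this, take one unit job with requirement $1$ and $m+1$ unit jobs with requirement $1/m^2$. Then $\opt=3$, while $\max\{\pmax,A,P_n/m\}$ tends to $1$ as $m$ grows.

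\section{Conclusions}
\label{sec:co}

We lowered the ratio achievable in log-linear time for scheduling with one orthogonal resource from $2\frac56$~\cite{NPR} to $\frac32+\eps$, for every fixed $\eps>0$. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm can improve this ratio by more than $\eps$. We also showed that a First Fit rule, with one reversed machine and a suitable deadline, has ratio $2$.

Both results are worst-case guarantees, and we did not evaluate the algorithms experimentally. Only the $2$-approximation algorithm is meant for implementation. It uses the whole horizon $2L$ by design, so in practice it should be run alongside a list heuristic, keeping the shorter schedule. We leave open whether a similarly simple algorithm has a ratio below $2$, and whether the ratio of exactly $\frac32$ can be reached in log-linear time.

\end{document}
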